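# One Half Is the Polynomial-Delay Threshold of Fixed-Parameter CSMA on Bounded-Degree Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** CSMA (Carrier Sense Multiple Access) with fixed fugacities is known to have low delay on a fraction of order $1/\Delta$ of the capacity region, where $\Delta$ is the maximum degree of the interference graph. The standard examples of exponential delay at higher loads are bipartite. We show that on bipartite graphs this barrier can be removed by the choice of fugacities alone. For fixed $\Delta$ and $\epsilon>0$, every bipartite graph of maximum degree $\Delta$ has fugacities under which each link is active at least a fraction $1/2-\epsilon$ of the time and parallel Glauber dynamics mixes in polynomial time. The fugacities are computed centrally, and the degree of the polynomial depends on $\Delta$ and $\epsilon$. Consequently, mean queue lengths are polynomial on any fixed fraction $\rho<1/2$ of the capacity region. Conversely, for every $\rho\in(1/2,1)$ and sufficiently large $\Delta$, we give bipartite networks at load $\rho$ in which every stabilizing choice of fixed fugacities has exponential mixing time and exponential mean queue length.

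## I. Introduction

Links of a wireless network that interfere with each other cannot transmit together, so a scheduling algorithm must select an independent set of the interference graph in each slot. Max-weight scheduling supports the whole interior of the capacity region [2], but it solves a hard optimization problem in every slot. Under CSMA, a link only senses the medium and tosses a coin whose bias is set by its *fugacity*. The schedule then follows Glauber dynamics for the hard-core model. Suitable fixed fugacities support any arrival rates in the interior of the capacity region [3], [4], but the delay can be very large when the dynamics mixes slowly.

Jiang, Leconte, Ni, Srikant and Walrand [1] asked how much of the capacity region can be supported with queue lengths polynomial in the number of links $n$. For graphs of maximum degree $\Delta$ and any fraction $\rho<1/\Delta$, they proved that there are fixed fugacities giving mean queue lengths $O(\log n)$. Related low-load bounds appear in [5]. Fast mixing is now known up to the uniqueness threshold $\lambda_c(\Delta)\sim e/\Delta$ [6], but fugacities of this size still give service rates $O(1/\Delta)$.

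The evidence that one can go no further comes mainly from bipartite graphs, where the schedule locks into one side and starves the other. With a common fugacity, single-site dynamics on random regular bipartite graphs becomes exponentially slow just above $\lambda_c(\Delta)$ [7], [8]. On a $k\times k$ torus with a common fugacity, the delay grows at least like $(1-\rho)^{-k}$ as $\rho\to1$ [9].

Stability, however, only requires the service rates to exceed the arrival rates. This leaves much freedom in the fugacities. We determine what this freedom is worth on bounded-degree bipartite graphs. The main contributions are as follows.

- For every bipartite graph of bounded degree, expanders included, we construct fugacities that share the time between the two sides in any prescribed ratio, up to a fixed error $\epsilon$, with polynomial mixing time (Theorem 1).
- On these graphs, fixed-parameter CSMA therefore has polynomial queue lengths on any fraction $\rho<1/2$ of the capacity region. If the traffic is uniform on each side, any load $\rho<1$ is allowed (Theorem 3).
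- The constant $1/2$ is optimal. For $\rho>1/2$ and large $\Delta$, there are bipartite networks on which *all* stabilizing fixed fugacities give exponential queue lengths (Theorem 4). For a given $\Delta$, the threshold lies between $1/2$ and $1/2+O(\Delta^{-1/2}\log^{3/2}\Delta)$.

These results concern what the memoryless CSMA chain can do, and they do not give a practical protocol. The fugacities depend on the whole graph and grow polynomially with $n$, and the exponent in the mixing bound is large.

In related work, [11] and [12] reduce delay in geometric networks by changing the protocol, through periodic resets or partitions. The samplers of [15] and [16] go beyond $\lambda_c(\Delta)$ on random or expanding bipartite graphs, but they are not the CSMA chain. Polynomial mixing at all temperatures is known on bounded-degree trees [14], whose small separators are absent in expanders. On the negative side, the hardness result of [13] is conditional and concerns general graphs. Bouman, Borst and van Leeuwaarden [10] turn bottlenecks into heavy-traffic delay bounds for partite graphs, and the last step of our converse follows their idea.

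Our construction adapts the path argument of Gyárfás [17]. Its analysis uses a variance recursion in the spirit of Lu and Yau [18], and the censoring inequality of Peres and Winkler [19], who also used censoring to simulate block updates. The converse uses a form of the FKG lattice condition [20].

Section II describes the model. Section III states the mixing theorem, and Section IV proves it. Section V bounds the queue lengths, Section VI proves the converse, and Section VII concludes.

## II. CSMA Scheduling with Fixed Fugacities

We use the model of [1], [4]. The interference graph $G=(V,E)$ has $n\ge2$ vertices, called *links*, and maximum degree at most $\Delta$, where $\Delta\ge2$. Write $\mathcal N(Y)$ for the set of neighbors of $Y\subseteq V$. A *feasible schedule* $\sigma$ is an independent set, which we identify with its indicator vector. The *capacity region* $\Lambda$ is the convex hull of the feasible schedules.

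Link $v$ has a fixed fugacity $\lambda_v>0$. An *update* at $v$ makes $v$ active with probability $\lambda_v/(1+\lambda_v)$ if no neighbor of $v$ is active, and otherwise makes it inactive.

**Parallel Glauber dynamics (PGD).** In each slot an independent set, the *decision schedule*, is drawn from a fixed distribution, independently of the past. Its links are updated independently, and all other links keep their states.

Let $q>0$ be the smallest probability with which a link belongs to the decision schedule. The contention scheme of [1], [4] with attempt probability $1/(\Delta+1)$ gives $q\ge 1/(e(\Delta+1))$.

The schedule $\sigma(t)$ is a reversible Markov chain with stationary distribution $\pi(\sigma)\propto\prod_{v\in\sigma}\lambda_v$ [4]. The service rate of link $v$ is
$$s_v=\pi(\sigma_v=1)=\frac{\lambda_v}{1+\lambda_v}\,\pi(\text{no neighbor of }v\text{ is active}).\tag{1}$$

Arrivals $a_v(t)$ are independent Bernoulli variables with means $\nu_v$, independent of the schedule, and
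$$Q_v(t+1)=[Q_v(t)+a_v(t+1)-\sigma_v(t+1)]_+ .$$
The fugacities are *stabilizing* if $(\mathbf Q(t),\sigma(t))$ has a stationary distribution. This requires $s_v\ge\nu_v$ for all $v$. As in [1], we measure delay by the steady-state mean queue length.

## III. Mixing Time on Bipartite Graphs

Let $P$ be the transition matrix of PGD. The mixing time $T_{mix}$ is the least $t$ such that $\|P^t(\sigma,\cdot)-\pi\|_{var}\le1/e$ for every $\sigma$.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Let $G$ be bipartite with sides $L$ and $R$ and maximum degree at most $\Delta$. Let $p\in[0,1]$ and $0<\epsilon\le1/2$. Then there are fugacities such that*
$$|s_v-p|\le\epsilon\quad(v\in R),\qquad |s_v-(1-p)|\le\epsilon\quad(v\in L),$$
*and such that, for some integer $T\le q^{-1}n^{c\Delta^3\log(1/\epsilon)}$,*
$$\|P^t(\sigma,\cdot)-\pi\|_{var}\le4^{-\lfloor t/T\rfloor}\quad\text{for all }\sigma,t.\tag{2}$$
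*In particular, $T_{mix}\le T$. The fugacities can be computed with a number of arithmetic operations polynomial in $n$.*

**Remark 1.** On a bipartite expander with $p=1/2$ and small $\epsilon$, the schedule is usually close to $L$ or close to $R$, each about half of the time. The two phases thus remain, but the bottleneck between them is gone. Remark 2 shows that the polynomial bound cannot be replaced by a logarithmic one.

## IV. Proof of Polynomial Mixing

### A. Preliminaries

Put $\delta=\epsilon/4$. By moving $p$ by at most $\delta$, we may assume $p\in[\delta,1-\delta]$ and prove the service bounds with error $3\delta$.

The proof cuts $G$ into stars, each of which will almost always have either its $L$-links or its $R$-links active. The feasible combinations of these states are the ideals of a partial order. We build this order in $O(\log n)$ rounds, together with a product-form distribution on its ideals, so that each round costs only a constant factor in the spectral gap. We then return to single-link updates.

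For the last step, let $\chi_v(\sigma)=\sigma_v$ for $v\in R$ and $\chi_v(\sigma)=1-\sigma_v$ for $v\in L$. Order schedules coordinatewise by $\chi$. Updates that use the same coin preserve this order. The top schedule is $R$ and the bottom schedule is $L$. The censoring inequality for monotone systems therefore gives the following.

**Theorem 2** ([19, Theorem 1.1]). *Start from the top schedule. The distribution after a fixed sequence of single-link updates is stochastically dominated by the distribution after any subsequence of it. From the bottom schedule, the domination is reversed.*

### B. Blocks and Their Order

Initially all links are unassigned. A *piece* is a connected component of the subgraph induced by the unassigned links. A *move* selects a piece $C$ and a link $v\in C$, and assigns $v$ and its neighbors in $C$ to a new *block* $x$. We call $v$ the *center* of $x$ and the other links its *leaves*. There may be no leaves.

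The block is *low* if its center is in $R$, and *high* if its center is in $L$. After the move, the center has no unassigned neighbor. Hence a low block touches pieces only through its $L$-links, and a high block only through its $R$-links.

We build an order $\prec$ on the blocks. When $x$ is cut from $C$, declare $z\prec x$ for every low block $z$ adjacent to $C$, and $x\prec z$ for every high block $z$ adjacent to $C$. Then take the transitive closure. The following property is maintained:

> The blocks adjacent to any piece form a chain, in which all low blocks precede all high blocks.

Indeed, $x$ is inserted between the low and the high neighbors of $C$, and the new pieces are adjacent only to $x$ and to neighbors of $C$. For the same reason, a move creates no cycle and no new relation between older blocks.

Let $a(C)$ be the greatest low neighbor of $C$ and $b(C)$ the least high neighbor, when they exist. Every component $C'$ of $C\setminus x$ is adjacent to $x$. So $a(C')=x$ if $x$ is low, and $b(C')=x$ if $x$ is high.

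A move is *admissible* if one of the following holds:

- $C$ is adjacent to no block;
- $x$ is adjacent to $a(C)$, and either $x$ is low or $b(C)$ does not exist;
- $x$ is adjacent to $b(C)$, and either $x$ is high or $a(C)$ does not exist.

For a set $I$ of blocks, let $\sigma^I$ consist of the $R$-links of the blocks in $I$ and the $L$-links of the other blocks. We call $I$ an *ideal* if $z\prec x\in I$ implies $z\in I$.

**Lemma 1.** *If all links are assigned by admissible moves, then $\sigma^I$ is feasible if and only if $I$ is an ideal.*

*Proof.* For distinct blocks, write $z\to x$ if an $L$-link of $z$ is adjacent to an $R$-link of $x$. Then $\sigma^I$ is feasible exactly when $z\to x\in I$ implies $z\in I$. So it suffices to show that $\prec$ is the transitive closure of $\to$.

Suppose $z\to x$. If $z$ is the older block, it is a low neighbor of the piece from which $x$ was cut. If $x$ is older, it is a high neighbor of the piece from which $z$ was cut. In both cases $z\prec x$.

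Conversely, $\prec$ is generated by the relations $a(C)\prec x\prec b(C)$, where $x$ is the block cut from $C$. We show by induction on $|C|$ that each of them is realized by a directed path.

By symmetry, assume that the second admissibility condition holds. Then $a(C)\to x$. If $b=b(C)$ exists, then $x$ is low. Either $b$ is adjacent to $x$, in which case $x\to b$, or $b$ is adjacent to a component $C'$ of $C\setminus x$. In the latter case $a(C')=x$ and $b(C')=b$, and induction gives a directed path from $x$ to $b$. ∎

### C. Wires and Their Weights

We group moves into *wires*. All arbitrary choices below are made according to a fixed numbering of the links. Let $C$ be a piece for which $a(C)$ exists.

**Long forward wire.** Put $x_0=a(C)$ and $C_1=C$. From $C_i$, cut a low block $x_i$ whose center is adjacent to $x_{i-1}=a(C_i)$. If $C_i\setminus x_i$ has a component with more than $|C|/2$ links, call it $C_{i+1}$ and continue. Otherwise stop. The wire is the chain $W=(x_1,\dots,x_m)$, and every piece that it leaves has at most $|C|/2$ links.

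**Forward turn.** This is available only if $b(C)$ does not exist. Take a link $u\in C\cap R$ adjacent to $a(C)$. If $C=\{u\}$, cut $x_1=\{u\}$. Otherwise cut the high block $x_1$ centered at a neighbor of $u$ in $C$. The wire is $W=(x_1)$.

*Backward* wires are the mirror images of these. The mirror exchanges $L$ with $R$, low with high, and $a$ with $b$. It also reverses $\prec$ and replaces ideals by their complements. We give the remaining definitions for forward wires only.

All these moves are admissible. A piece that is adjacent to some block has exactly two *options*. If both $a(C)$ and $b(C)$ exist, they are the two long wires. Otherwise they are one long wire and one turn.

In round $0$, cut one block, called a *root*, from each component of $G$. In each of the rounds $1,\dots,H$, where $H=2\lfloor\log_2n\rfloor+2$, every piece present at the start of the round takes one of its options. Let $\mathcal B_t$ be the set of blocks cut in rounds $0,\dots,t$.

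**States of a wire.** Let $W=(x_1,\dots,x_m)$ be a forward wire cut from $C$ in round $t$. Write $a=a(C)$, and let $y_1\prec y_2\prec\cdots$ be the high neighbors of $C$, if any. Put $k_0=0$, and let $k_l$ be the largest $i$ such that $C_i$ is adjacent to one of $y_1,\dots,y_l$.

An ideal meets $W$ in a set $\{x_1,\dots,x_j\}$, and we call $j$ the *state* of $W$. Given an ideal $I$ of $\mathcal B_{t-1}$, the relations declared for $W$ allow exactly the states
$$J_W(I)=\begin{cases}\{0\},&a\notin I,\\ \{k_l,\dots,m\},&a\in I\text{ and }I\text{ contains exactly }l\text{ of the }y\text{'s}.\end{cases}$$
No relation is declared between different wires of one round. Hence an ideal of $\mathcal B_t$ is an ideal $I$ of $\mathcal B_{t-1}$ together with an arbitrary state in $J_W(I)$ for each wire $W$ of round $t$.

**The catalogue.** The weights of a wire must anticipate later wires, while the choice of later wires will depend on those weights. To avoid circularity, we account for all choices at once.

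The *catalogue* is the following forest. It starts with the roots. For each piece left by a root or by a catalogue wire of round $t<H$, it contains both options of that piece as wires of the next round. This is well defined, since the neighbors of a piece and their order depend only on its ancestors. Wires with different histories count as different. Each link lies in at most $2^t$ catalogue blocks of round $t$.

Working backward from round $H$, we give each catalogue block $x$ a *size* $S(x)\ge1$. Suppose the sizes in $W$ are known, and let $S(W)$ be their sum. Define *weights* on the states of $W$ by
$$\omega_W(0)=\frac\delta2,\qquad \omega_W(m)=1,\qquad \omega_W(j)=\frac\delta4\cdot\frac{S(x_j)+S(x_{j+1})}{S(W)}\quad(0<j<m).$$
They satisfy
$$\sum_{j<m}\omega_W(j)\le\delta,\qquad \min\{\omega_W(i-1),\omega_W(i)\}\ge\frac{\delta S(x_i)}{4S(W)}\quad(1\le i\le m).\tag{3}$$
Define the *influence* of older blocks on $W$ by
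$$\gamma_W(a)=1,\qquad \gamma_W(y_l)=\sum_{k_{l-1}\le j<k_l}\omega_W(j),$$
and $\gamma_W(z)=0$ for all other blocks $z$. Then $\sum_z\gamma_W(z)\le2$. Finally, set
$$S(z)=1+\sum_W\gamma_W(z)S(W),\tag{4}$$
where the sum is over catalogue wires of later rounds.

Let $U_t$ be the total size of the catalogue blocks of rounds $t,\dots,H$. By (4), $U_t\le2^tn+3U_{t+1}$. Therefore all $S(x)$ and $S(W)$ are at most
$$S_*:=6^{H+1}n .$$

### D. A Product-Form Distribution on Ideals

We now select the options and define a distribution $\mu_t$ on the ideals of $\mathcal B_t$, one round at a time. Under $\mu_0$, the roots belong to the ideal independently with probability $p$. To sample from $\mu_t$, draw $I$ from $\mu_{t-1}$. Then let the wires of round $t$ choose states $j\in J_W(I)$ independently, with probabilities proportional to $\omega_W(j)$.

Let $\phi(x)$ be the probability that $x$ belongs to the ideal. Later rounds do not change it. By (3), a forward wire takes state $m$ with probability at least $1-\delta$ whenever $a\in I$. Hence a block $x$ of a wire cut from $C$ satisfies
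$$\begin{aligned}\phi(a(C))-\delta&\le\phi(x)\le\phi(a(C))&&\text{(forward)},\\ \phi(b(C))&\le\phi(x)\le\phi(b(C))+\delta&&\text{(backward)}.\end{aligned}\tag{5}$$

We use the two directions to keep $\phi$ near $p$. A piece $C$ takes the first option that applies:

1. the long forward wire, if $a(C)$ exists and $\phi(a(C))\ge p$;
2. the long backward wire, if $b(C)$ exists and $\phi(b(C))\le p$;
3. the turn.

If both $a(C)$ and $b(C)$ exist, then $\phi(b(C))\le\phi(a(C))$, so rule 1 or rule 2 applies. Thus a turn is available whenever rule 3 is reached.

**Lemma 2.** *After round $H$ all links are assigned, and $|\phi(x)-p|\le2\delta$ for every block $x$. Moreover, $\mu:=\mu_H$ has the form*
$$\mu(I)\propto\exp\Big(\sum_{x\in I}r_x\Big),\qquad |r_x|\le r_*:=\log\frac{4S_*}\delta+\Delta^2H\log\frac4\delta .$$

*Proof.* After a forward turn, each piece $C'$ that it leaves has $b(C')=x_1$ and $\phi(x_1)<p$. So $C'$ takes a long wire. Backward turns are symmetric. Piece sizes are therefore at least halved every two rounds, which proves the first claim.

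For the second claim we use induction, with two further assertions: a low block adjacent to a piece has $\phi\ge p-\delta$, and a high block adjacent to a piece has $\phi\le p+\delta$. Roots have $\phi=p$. By (5), a long forward wire consists of low blocks with $p-\delta\le\phi\le\phi(a(C))$. A forward turn starts from $\phi(a(C))\in[p-\delta,p)$. Its block has $\phi\in[p-2\delta,p)$, and it is either high or adjacent to no piece. The backward cases are symmetric.

For the last claim, $\mu(I)$ is a product of root factors and one factor
$$\omega_W(j)\Big/\sum_{j'\in J_W(I)}\omega_W(j')$$
for each wire, where $j$ is its state. The numerator depends only on the intersection of $I$ with the chain $W$. The denominator depends only on its intersection with the chain $a\prec y_1\prec y_2\prec\cdots$. An ideal meets a chain in an initial segment, and any function of an initial segment is affine in the membership indicators. So $\log\mu$ is affine.

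To bound $r_x$, add $x$ to the ideal $\{z:z\prec x\}$. This changes one numerator or root factor, by a ratio of at most $4S_*/\delta$ in either direction. It changes only the denominators of wires cut from pieces adjacent to $x$. There are at most $\Delta^2$ of these per round, and every denominator lies in $[\delta/2,2]$. ∎

### E. A Poincaré Inequality

For a function $f$ on the ideals of $\mathcal B_t$ and a block $x\in\mathcal B_t$, put
$$D_x(f)=\sum_I\min\{\mu_t(I),\mu_t(I+x)\}\,\big(f(I+x)-f(I)\big)^2 .$$
The sum is over ideals $I\not\ni x$ for which $I+x:=I\cup\{x\}$ is an ideal. Let
$$\mathcal E_t(f)=\sum_{x\in\mathcal B_t}\frac{D_x(f)}{S(x)^2},\qquad K=\Big(\frac4\delta\Big)^{\Delta^2},\qquad A=\frac{51K\Delta^2}\delta .$$

**Lemma 3.** *Let $t\ge1$, and let $g$ be the conditional expectation of $f$ under $\mu_t$ given the ideal of $\mathcal B_{t-1}$. Then*
$$E(f-g)^2\le\frac8\delta S_*^2\,\mathcal E_t(f),\qquad \mathcal E_{t-1}(g)\le A\,\mathcal E_t(f).$$

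*Proof.* Write $f=f(I,\mathbf j)$, where $I$ is an ideal of $\mathcal B_{t-1}$ and $\mathbf j$ lists the states of the wires of round $t$. In this proof $W$ ranges over these wires. Statements about a single wire are checked for forward wires, and follow for backward wires by symmetry.

*Step 1: oscillation along a wire.* Fix $I$ and the states of the wires other than $W$. Let $\mathrm{osc}_W$ be the maximum minus the minimum of $f$ as the state of $W$ ranges over $J_W(I)$. Let $\nabla_i$ be the increment of $f$ from state $i-1$ to state $i$ if both are allowed, and $0$ otherwise. Since $J_W(I)$ is an interval, Cauchy–Schwarz gives
$$\mathrm{osc}_W^2\le S(W)\sum_i\frac{\nabla_i^2}{S(x_i)} .$$
The total weight of $W$ is at most $2$, so (3) gives $D_{x_i}(f)\ge\frac{\delta S(x_i)}{8S(W)}E\nabla_i^2$. Hence
$$\sum_W\frac{E\,\mathrm{osc}_W^2}{S(W)^2}\le\frac8\delta\,\mathcal E_t(f).\tag{6}$$
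Given $I$, the wires are independent. The Efron–Stein inequality gives $E(f-g)^2\le\sum_WE\,\mathrm{osc}_W^2$, and the first assertion follows.

*Step 2: changing one older block.* Let $I$ and $I'=I+z$ be distinct ideals of $\mathcal B_{t-1}$. Let $\kappa=\prod_W\kappa_W$ and $\kappa'=\prod_W\kappa'_W$ be the corresponding conditional laws of $\mathbf j$. The factors for $W$ can differ in only two ways.

- If $z=a$, their supports are $\{0\}$ and $\{0,\dots,m\}$.
- If $z=y_l$, their supports are $\{k_{l-1},\dots,m\}$ and $\{k_l,\dots,m\}$.

Let $\kappa''_W$ be the factor with the smaller support, and let $\kappa''=\prod_W\kappa''_W$. In both cases,
$$\kappa''_W\le\frac4\delta\min\{\kappa_W,\kappa'_W\},\qquad \|\kappa_W-\kappa'_W\|_{var}\le\gamma_W(z).\tag{7}$$
The factors differ for at most $\Delta^2$ wires, since these wires are cut from distinct pieces adjacent to $z$.

Writing $\kappa[\cdot]$ for integration over $\mathbf j$, we have
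$$g(I')-g(I)=\kappa''[f(I',\cdot)-f(I,\cdot)]+(\kappa''-\kappa)[f(I,\cdot)]+(\kappa'-\kappa'')[f(I',\cdot)].$$
By Jensen's inequality and (7), the square of the first term is at most
$$K\sum_{\mathbf j}\min\{\kappa(\mathbf j),\kappa'(\mathbf j)\}\big(f(I',\mathbf j)-f(I,\mathbf j)\big)^2,$$
where the sum is over the common support.

For the second term, replace the factors of $\kappa$ by those of $\kappa''$ one at a time. Replacing the factor of $W$ changes the integral by at most $\gamma_W(z)$ times an average of $\mathrm{osc}_W$. This average is over a law whose density with respect to $\kappa$ is at most $K$. With $O_W(I)=E[\mathrm{osc}_W^2\mid I]$, the square of the second term is therefore at most
$$K\Delta^2\sum_W\gamma_W(z)^2\,O_W(I).$$
The third term satisfies the same bound with $I'$ in place of $I$.

*Step 3: summation.* Multiply by $\min\{\mu_{t-1}(I),\mu_{t-1}(I')\}/S(z)^2$ and sum over $z$ and $I$. By (4), $\gamma_W(z)/S(z)\le1/S(W)$. We obtain
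$$\mathcal E_{t-1}(g)\le3K\mathcal E_t(f)+\sum_W\frac{3K\Delta^2}{S(W)^2}\sum_{\substack{z,\,I:\\ \gamma_W(z)>0}}\big[\mu_{t-1}(I)O_W(I)+\mu_{t-1}(I')O_W(I')\big].$$
For a fixed $W$, the blocks with $\gamma_W(z)>0$ form a chain. At most one element of a chain can be added to a given ideal, and at most one can be removed. So the inner sum is at most $2E\,\mathrm{osc}_W^2$. By (6),
$$\mathcal E_{t-1}(g)\le\big(3K+48K\Delta^2/\delta\big)\,\mathcal E_t(f)\le A\,\mathcal E_t(f).\qquad∎$$

Now let $f$ be a function on the ideals of $\mathcal B_H$, and let $f_t$ be its conditional expectation given the ideal of $\mathcal B_t$. The roots are independent, so $\mathrm{Var}(f_0)\le\sum_xD_x(f_0)\le S_*^2\mathcal E_0(f_0)$. Also $\mathrm{Var}(f)=\mathrm{Var}(f_0)+\sum_{t\ge1}E(f_t-f_{t-1})^2$. Lemma 3 and $S(x)\ge1$ then give
$$\mathrm{Var}_\mu(f)\le\tau\sum_xD_x(f),\qquad \tau:=\frac8\delta(H+1)S_*^2A^H .\tag{8}$$

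### F. From Ideals to Links

*Proof of Theorem 1.* Put $\eta=\delta/(8n)$.

*The block chain.* Consider the chain on ideals that picks a uniformly random block and resamples its membership from $\mu$, given the other blocks. Its transition operator is an average of orthogonal projections, so its eigenvalues are nonnegative. Its Dirichlet form is at least $\frac1{2n}\sum_xD_x(f)$. By (8), its spectral gap is at least $1/(2n\tau)$.

By Lemma 2, $\min_I\mu(I)\ge e^{-n(r_*+1)}$. So, by the standard spectral bound [21, Ch. 12], from any start the chain is within variation distance $\eta$ of $\mu$ after
$$t_0=\big\lceil2n\tau\big(n(r_*+1)+\log(1/\eta)\big)\big\rceil$$
steps.

*The fugacities.* Let $F=2^\Delta e^{r_*}t_0/\eta$. In a block $x$ with $k$ leaves, set
$$\lambda_v=\begin{cases}F,&v\text{ is a leaf},\\ F^ke^{r_x},&v\text{ is the center and }x\text{ is low},\\ F^ke^{-r_x},&v\text{ is the center and }x\text{ is high}.\end{cases}$$
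Then $\pi(\sigma^I)$ is proportional to $\mu(I)$.

Start from $\sigma^I$ and resample the links of $x$ from $\pi$, given the links outside $x$. The current configuration of $x$ has weight at least $F^ke^{-r_*}$. Apart from "center active" and "all leaves active", the block has fewer than $2^\Delta$ configurations, each of weight at most $F^{k-1}$. These have total conditional probability at most $\eta/t_0$. Conditionally on avoiding them, Lemma 1 shows that the resampling is exactly the update of $x$ in the block chain.

*Single-link updates.* A *sweep* of $x$ updates each of its links once. It preserves the conditional distribution of $\pi$ on $x$. From any configuration, it leaves all links of $x$ inactive with probability at least
$$\prod_{v\in x}\frac1{1+\lambda_v}\ge(2F)^{-(2\Delta+1)}.$$
By Doeblin's bound, $t_1=\lceil(2F)^{2\Delta+1}\log(t_0/\eta)\rceil$ sweeps reproduce the resampling of $x$ within variation distance $\eta/t_0$.

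Form a random list of links by drawing $t_0$ independent uniform blocks and replacing each with $t_1$ sweeps. The list has length at most $M=(\Delta+1)t_0t_1$. If we perform these updates from any feasible $\sigma^I$, the result is within variation distance $3\eta$ of $\sigma^{I'}$, where $I'$ has law $\mu$. This applies to the top schedule $\sigma^{\mathcal B_H}$ and to the bottom schedule $\sigma^\emptyset$.

*Parallel updates.* Since a decision schedule is an independent set, a slot of PGD is a sequence of single-link updates. Draw the list independently of the decision schedules, and match its entries greedily to successive slots. Each entry waits at most $1/q$ slots on average. Let $T=\lceil M/(q\eta)\rceil$. By Markov's inequality, with probability at least $1-\eta$ the list is a subsequence of the updates of the first $T$ slots.

Condition on the list and the decision schedules, and apply Theorem 2. For the chains started from the top and from the bottom, and for every link $v$ in a block $x$, we get
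$$E\chi_v(\sigma^{\rm top}(T))\le\phi(x)+4\eta,\qquad E\chi_v(\sigma^{\rm bot}(T))\ge\phi(x)-4\eta .$$

Now run PGD from all initial schedules with the same decision schedules and coins. Every copy stays between the two extreme copies, and these differ at time $T$ with probability at most $8n\eta=\delta\le1/4$. Repeating over successive intervals of $T$ slots gives (2).

A stationary copy also stays between the extremes, so $|E_\pi\chi_v-\phi(x)|\le4\eta\le\delta$. With Lemma 2 this gives $|E_\pi\chi_v-p|\le3\delta$, as required.

*The size of $T$ and the computation.* The quantities $r_*$, $\log\tau$, $\log t_0$ and $\log F$ are all $O(\Delta^2\log(1/\epsilon)\log n)$. Hence $\log(qT)=O(\Delta^3\log(1/\epsilon)\log n)$.

The catalogue has at most $2^{H+1}n\le8n^3$ blocks. The distribution of $J_W(I)$ is given by differences of the values of $\phi$ along $a\prec y_1\prec y_2\prec\cdots$. So the sizes, the values $\phi(x)$ and $e^{r_x}$, and the fugacities take polynomially many arithmetic operations. ∎

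## V. Polynomial Delay Below Half of the Capacity Region

**Theorem 3.** *Let $G$ be bipartite with sides $L$ and $R$ and maximum degree at most $\Delta$. Suppose that, for some $\epsilon>0$,*
$$\max_{v\in L}\nu_v+\max_{v\in R}\nu_v\le1-4\epsilon .$$
*Then there are stabilizing fixed fugacities under which, in steady state,*
$$E[Q_v]\le\frac{10}{q\epsilon^2}\,n^{c\Delta^3\log(1/\epsilon)}\quad\text{for every }v.$$
*The hypothesis holds for every $\boldsymbol\nu\in\rho\Lambda$ with $\rho<1/2$, taking $\epsilon=(1-2\rho)/4$. If $G$ has an edge and $\boldsymbol\nu\in\rho\Lambda$ is constant on each side, it holds for every $\rho<1$, taking $\epsilon=(1-\rho)/4$.*

*Proof.* Apply Theorem 1 with $p=\max_{v\in R}\nu_v+2\epsilon$. Then $s_v\ge\nu_v+\epsilon$ for all $v$. We now follow the drift argument of [1].

Let $T'=\lceil4T/\epsilon\rceil$. The bounds in (2) sum over $t$ to at most $2T$. So from any state, link $v$ is active on average in at least $T's_v-2T\ge T'(\nu_v+\epsilon/2)$ of the next $T'$ slots.

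Let $X$ be this number of active slots and $Y$ the number of arrivals in the same period. Then $Q_v(t+T')\le[Q_v(t)-X]_++Y$, and $X,Y\le T'$. Squaring gives
$$E\big[Q_v(t+T')^2-Q_v(t)^2\mid\mathbf Q(t),\sigma(t)\big]\le-\epsilon T'Q_v(t)+2T'^2 .$$
The Foster–Lyapunov criterion and its moment bound give stability and $E[Q_v]\le2T'/\epsilon\le10T/\epsilon^2$.

Finally, $\boldsymbol\nu\in\rho\Lambda$ implies $\nu_v\le\rho$ for every link and $\nu_u+\nu_v\le\rho$ for every edge. This gives the last two assertions. ∎

## VI. Exponential Delay Above Half of the Capacity Region

**Theorem 4.** *There is an absolute constant $c'$ such that the following holds. Suppose that*
$$\frac12+c'\,\frac{\log^{3/2}\Delta}{\sqrt\Delta}\le\rho<1 .$$
*For every sufficiently large $n$ divisible by $4$, there are a bipartite graph with $n$ links and maximum degree at most $\Delta$, and arrival rates $\boldsymbol\nu\in\rho\Lambda$, with the following property. For all stabilizing fixed fugacities and every distribution of the decision schedule with $q>0$,*
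$$T_{mix}\ge e^{(\rho-1/2)n/40},\qquad \frac1n\sum_vE[Q_v]\ge e^{(\rho-1/2)n/40}\ \text{ in steady state}.$$

To pass from one side of an expander to the other, the chain must visit a schedule with few active links. We show that such schedules are exponentially unlikely when all service rates are bounded away from $0$ and lie below $1/2$ by a margin. A load above $1/2$ lets pendant links enforce this margin.

**The network.** Write $\rho=\frac12+2\theta$, so that $0<\theta<1/4$. Put
$$N=\frac n4,\qquad d=\Delta-1,\qquad \alpha=\frac{4\log d}d,\qquad k=\Big\lceil\frac2\theta\log(4d)\Big\rceil .$$
Let $h$ be the binary entropy function in nats. Since $h(\alpha)=O(d^{-1}\log^2d)$, a large enough $c'$ ensures that $d$ is large, $\alpha\le1/2$, and
$$(k+2)h(\alpha)+\alpha\log(1/\theta)\le\theta/8 .\tag{9}$$
In particular, $(k+2)\alpha\le\theta/8$.

The *core* is a bipartite graph with sides $L_0$ and $R_0$ of size $N$ and maximum degree at most $d$, in which no independent set has more than $\alpha N$ links on both sides. The Appendix shows that such a graph exists.

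Attach a pendant link $v'$ to each core link $v$. Give core links arrival rate $\theta$ and pendant links arrival rate $\frac12+\theta$. This vector is a combination of three feasible schedules: $L_0$ with the pendants of $R_0$, $R_0$ with the pendants of $L_0$, and all the pendants. The coefficients are $\theta$, $\theta$ and $\frac12$, so $\boldsymbol\nu\in\rho\Lambda$.

Fix stabilizing fugacities. Since $s_v+s_{v'}\le1$, every core link satisfies
$$\theta\le s_v\le\tfrac12-\theta .\tag{10}$$
The marginal $\pi_0$ of $\pi$ on the core has product form, with fugacities $\tilde\lambda_v=\lambda_v/(1+\lambda_{v'})$. By (1) applied to $\pi_0$, we have $\tilde\lambda_v\ge\theta$.

Call a schedule *$L$-dense* if it has more than $\alpha N$ links of $L_0$, *$R$-dense* if it has more than $\alpha N$ links of $R_0$, and *sparse* otherwise. These classes are disjoint. By symmetry, assume that the $R$-dense class has probability at most $1/2$.

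**Lemma 4.** *If $N$ is large enough in terms of $\theta$ and $d$, then $\pi_0(\text{sparse})\le e^{-\theta N/4}$.*

*Proof.* For $Y\subseteq R_0$, let
$$w(Y)=\pi_0(\sigma\cap R_0=Y)\ \propto\ \prod_{v\in Y}\tilde\lambda_v\prod_{u\in L_0\setminus\mathcal N(Y)}(1+\tilde\lambda_u),$$
where neighborhoods are taken in the core. Put $\zeta=\frac\theta4e^{-h(\alpha)N}$, and let $\mathcal Y$ consist of the sets with $|Y|\le\alpha N$ and $w(Y)\ge\zeta$. There are at most $e^{h(\alpha)N}$ sets of size at most $\alpha N$, so $w(\mathcal Y)\ge\frac12-\frac\theta4$.

Call $u\in L_0$ *heavy* if $\tilde\lambda_u\ge1/\theta$. For a heavy link, (1) and (10) give
$$w\{Y:u\notin\mathcal N(Y)\}=s_u(1+1/\tilde\lambda_u)\le(\tfrac12-\theta)(1+\theta)\le\tfrac12(1-\theta).$$
Conditionally on $Y\in\mathcal Y$, this probability is at most $(1-\theta)/(1-\theta/2)\le1-\theta/2$. Take $k$ independent samples from this conditional law. The expected number of heavy links adjacent to none of them is at most $Ne^{-\theta k/2}\le N/(4d)$. So we can fix $Y_1,\dots,Y_k\in\mathcal Y$ such that at most $N/(4d)$ heavy links lie outside $\mathcal N(Y_1\cup\dots\cup Y_k)$.

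For a core schedule $\sigma$, let $\sigma\oplus Y=(\sigma\setminus\mathcal N(Y))\cup Y$, which is feasible. With $Y^\circ=Y\cap\sigma$, the links removed from $\sigma$ all lie in $\mathcal N(Y)\setminus\mathcal N(Y^\circ)$. Therefore
$$\frac{\pi_0(\sigma\oplus Y)}{\pi_0(\sigma)}\ge\frac{\prod_{v\in Y\setminus Y^\circ}\tilde\lambda_v}{\prod_{u\in\mathcal N(Y)\setminus\mathcal N(Y^\circ)}(1+\tilde\lambda_u)}=\frac{w(Y)}{w(Y^\circ)}\ge w(Y).\tag{11}$$

Now let $\sigma$ be sparse. Remove its links in $L_0$ that are not heavy, and then apply $\oplus Y_1,\dots,\oplus Y_k$ in turn. By (11), the resulting schedule $\sigma^*$ satisfies
$$\pi_0(\sigma^*)\ge\theta^{\alpha N}\zeta^k\,\pi_0(\sigma).$$
It has at most $N/(4d)$ links in $L_0$ and at most $(k+1)\alpha N\le N/4$ links in $R_0$. Hence at least $N/2$ links of $R_0$ are inactive and have no active neighbor. Any subset of them can be added to $\sigma^*$, so $\pi_0(\sigma^*)(1+\theta)^{N/2}\le1$.

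There are at most $e^{2h(\alpha)N}$ sparse core schedules. Using (9) and $\log(1+\theta)\ge7\theta/8$, we conclude that
$$\pi_0(\text{sparse})\le e^{2h(\alpha)N}\theta^{-\alpha N}\zeta^{-k}(1+\theta)^{-N/2}\le(4/\theta)^ke^{-5\theta N/16}.$$
This is at most $e^{-\theta N/4}$ for large $N$. ∎

*Proof of Theorem 4.* A link becomes active only if its neighbors were inactive in the previous slot. So $\sigma(t)\cup\sigma(t+1)$ is an independent set, and the chain cannot move between the two dense classes in one slot. It can thus leave the $R$-dense class $\mathcal D$ only through a sparse schedule.

By (10), $\theta N\le E|\sigma\cap R_0|\le\alpha N+N\pi(\mathcal D)$. Hence $\theta/2\le\pi(\mathcal D)\le1/2$.

Let $t_*=\lfloor\theta e^{\theta N/4}/16\rfloor$. By Lemma 4, the stationary chain visits a sparse schedule in slots $1,\dots,t_*$ with probability at most $\theta/16\le\pi(\mathcal D)/8$. So, given $\sigma(0)\in\mathcal D$, it stays in $\mathcal D$ through slot $t_*$ with probability at least $7/8$. Since $7/8-1/2>1/e$, we get $T_{mix}>t_*$.

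In steady state, the event of being in $\mathcal D$ throughout these slots has probability at least $\theta/4$, and it is independent of the arrivals in these slots. On this event, the links of $L_0$ serve at most $\alpha Nt_*$ packets. Hence
$$\sum_{v\in L_0}E[Q_v(t_*)]\ge\frac\theta4(\theta-\alpha)Nt_*\ge\frac{\theta^2Nt_*}8 .$$
Both bounds follow for large $n$, because $\theta N/4=(\rho-\frac12)n/32$. ∎

Use the contention scheme of Section II, and let $\rho^*(\Delta)$ be the supremum of the $\rho<1$ with the following property: some polynomial in $n$ bounds the steady-state mean queue lengths, under suitable fixed fugacities, for all bipartite graphs of maximum degree at most $\Delta$ and all $\boldsymbol\nu\in\rho\Lambda$. Theorems 3 and 4 give the threshold.

**Corollary 1.** *For every $\Delta\ge2$,*
$$\frac12\le\rho^*(\Delta)\le\frac12+c'\,\frac{\log^{3/2}\Delta}{\sqrt\Delta}.$$

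**Remark 2.** Logarithmic mixing is impossible in Theorem 1 when $\Delta$ is large. Consider the core alone, with any fugacities whose service rates are all at least some fixed $\beta\ge4\alpha$. Let $f=|\sigma\cap L_0|-|\sigma\cap R_0|$. Each of the events $f\ge\beta N/4$ and $f\le-\beta N/4$ has probability at least $\beta/2$, so $\mathrm{Var}_\pi(f)\ge\beta^3N^2/32$. The links of a decision schedule are resampled independently, so the Dirichlet form of $f$ is at most $N/2$. The relaxation time, and hence the mixing time, is therefore $\Omega(N)$.

## VII. Conclusion

On bounded-degree bipartite interference graphs, suitably chosen fixed fugacities give polynomial queue lengths on every fraction of the capacity region below $1/2$, and no fraction above $1/2$ works for all degrees. The upper bound on the threshold also applies to general bounded-degree graphs, but the construction uses bipartiteness throughout. We do not know whether a fraction independent of $\Delta$ is achievable without that assumption. It would also be useful to find the best exponent in Theorem 1, and to learn whether a local adaptation rule can reach fugacities of this kind.

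## Appendix: Existence of the Core

Take the union of $d$ independent uniform perfect matchings between $L_0$ and $R_0$, and merge parallel edges. Let $\ell=\lceil\alpha N\rceil$. Two given $\ell$-sets on opposite sides have no edge between them with probability at most $(1-\ell/N)^{\ell d}\le e^{-\alpha\ell d}$. There are at most $(e/\alpha)^{2\ell}$ such pairs. Since $\alpha d=4\log d>2\log(e/\alpha)$, with positive probability every pair is joined by an edge.
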